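# Dynamic Assortment Optimization for Reusable Products that Come Back Changed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment problems in which a rental takes a bundle of units and each unit comes back, after a random duration, as a unit of a possibly different and possibly random resource. For example, a vehicle ends its trip at another station, or a garment is returned damaged. Initial inventories are given, arrivals are independent across periods but arbitrarily non-stationary, and customers choose according to a substitutable choice model. We determine exactly which finite catalogs of rentals allow a policy to approach the fluid linear programming bound with inventories that are logarithmic in the horizon.

Call a catalog *steerable* if, in every mix of rentals whose expected effects on the inventories cancel, those expected effects span the possible realized effects. For a steerable catalog, a linear feedback policy earns at least a fraction $1-A\sqrt{B\ln(2BT)}/C_{\min}$ of the fluid bound. Here $T$ is the horizon, $B$ is the total inventory, $C_{\min}$ is the smallest inventory, and $A$ depends only on the catalog. For every other catalog, there are stationary instances in which no policy earns more than a fraction $AB^2/T$ of that bound. With equal inventories, the stock needed is therefore either $O(\log T)$ or $\Omega(\sqrt T)$. When destinations are known at the time of the rental, we give a second policy whose large-inventory guarantee does not depend on the horizon. We show that this is impossible for some steerable catalogs.

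*Key words:* reusable products, dynamic assortment optimization, closed networks, fluid approximations

## 1. Introduction

Rental firms often get back something other than what they handed out. A one-way trip turns a vehicle at one station into a vehicle at another, and it does the reverse to a free parking space. A rented outfit returns with some pieces needing repair. A freight job relocates a driver, a tractor and a trailer together. In each case, a rental changes the composition of the inventory, and one rental may supply what a later one needs.

Rusmevichientong, Sumida and Topaloglu (2020) give a half-approximate policy for non-stationary assortment problems in which each unit returns to the pool that it came from. They close by asking which features of the transition dynamics are responsible for their guarantee, and whether large inventories yield stronger guarantees under general usage durations. Their sufficient conditions, in their Appendix O, still confine each unit to its own product. We take up the question of which dynamics admit guarantees once this restriction is dropped. We answer it for large inventories, with the fluid linear program as the benchmark.

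When units return to their own pool, a random deviation from the fluid plan disappears as the units come back. When they do not, deviations accumulate. After $k$ rentals, the error is of order $\sqrt k$, which eventually exceeds any inventory. The firm can correct the error only through the customers who happen to arrive later, and their mix may change at any moment. Furthermore, most of the revenue may come from a single period, so good performance on average over time is not enough.

**Main Contributions:** Throughout, units are conserved, periods are independent, choice is substitutable, and revenues may have either sign.

In Section 3, we give a policy that follows the fluid plan and adjusts each rental probability by a linear function of the accumulated error. Its guarantee is stated in terms of two quantities that can be computed from the plan (Theorem 3.1). When destinations are known at the time of the rental, its relative loss is $O(\sqrt{\kappa L\ell/C_{\min}})$. Here $L$ is the largest bundle size, $\ell$ is logarithmic in the size of the instance, and $\kappa$ bounds the planned number of units due in at a resource relative to its initial inventory.

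In Section 4, we give our main result, a dichotomy for all finite catalogs (Theorem 4.1). For steerable catalogs, our policy loses $O(\sqrt{B\ln(2BT)}/C_{\min})$, uniformly over arrival patterns, revenues, choice models and usage durations. For all other catalogs, there are instances in which every policy earns an $O(B^2/T)$ fraction of the fluid bound. The constants depend on the catalog. Steerability refers only to stationary mixes of rentals, so the theorem shows that a catalog that passes every stationary test can also withstand every non-stationary demand pattern.

In Section 5, we remove the horizon from the guarantee when destinations are known, at the price of a polynomial dependence on the size of the catalog (Theorem 5.1). We then show that neither $T$ nor $B$ can be removed from the guarantee for steerable catalogs in general.

Our guarantees say nothing when inventories consist of a few units. Our negative results concern the attainability of the fluid bound, rather than the complexity of approximating the optimal policy.

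**Literature Review:** For units that return to their own pool, Feng et al. (2024) obtain a guarantee of $1-O(\sqrt{\log C_{\min}/C_{\min}})$, and Baek and Ma (2022) obtain constant factors for bundles of bounded size. Aminian et al. (2026) treat general downward-closed constraints under stationary arrivals, and they announce a sharper single-resource guarantee under non-stationary Poisson arrivals. Within their models, these results are stronger than ours in the dependence on inventory. They rely on the fact that declining a rental never makes a later rental infeasible, which fails here.

Units that change location are studied in the vehicle sharing literature. Banerjee et al. (2022) and Elmachtoub and Shi (2026) give steady-state guarantees. Kanoria and Qian (2024) give additive guarantees under stationary or slowly varying demand, and Chen et al. (2024) treat non-stationary demand in a large-market regime. In these models, a trip moves a single unit. We are not aware of an earlier guarantee that covers bundles, random destinations and arbitrary non-stationarity together, or of a characterization of when such a guarantee exists.

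Several of our tools have antecedents. Linear corrections to a fluid plan appear in Jasin (2014). Our feedback rule and the contraction argument for it adapt the self-balancing walk of Alweiss et al. (2021). For a fixed stationary plan, the distinction between correctable and uncorrectable displacements goes back to Harrison and Van Mieghem (1997). Lemma 4.4 is related to bounds of Chazelle (2011) for averaging dynamics and of Güntürk and Thao (2019) for relaxed projections. The idea in Section 5 of waiting to rejoin a reference trajectory resembles that of Hong et al. (2023) for restless bandits.

**Organization:** Section 2 sets up the model and the fluid bound. Section 3 analyzes the feedback policy, Section 4 proves the dichotomy, and Section 5 examines the role of the horizon. Section 6 lists open questions.

## 2. Problem Formulation

We describe the data and the dynamics, followed by the fluid bound and the tools that we use to compare policies with it. Norms are Euclidean for vectors and spectral for matrices, unless indicated otherwise.

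**Problem Data:** There are $n$ resources with initial inventories $C=(C_1,\dots,C_n)$, which are positive integers. Let $C_{\min}=\min_i C_i$ and $B=\sum_i C_i$. There is a set $\mathcal E$ of $m$ products. Product $e$ takes the bundle $a_e\in\mathbb Z_+^n$, where $1\le\|a_e\|_1\le L$. It can be offered only when this bundle is on hand.

In each period $t\in\mathcal T=\{1,\dots,T\}$, at most one customer arrives, independently of the past. She is of type $j$ with probability $p^{t,j}$. The firm sees her type and offers an assortment $S$ from a collection $\mathcal F^j$. She rents $e\in S$ with probability $\phi_e^{t,j}(S)$, and leaves with the remaining probability. The rental has expected net revenue $r_e^{t,j}\in\mathbb R$, including any upfront fees, per-period fees and costs.

**Assumption 2.1 (Substitutability and Feasibility)** *If $S'\subseteq S\in\mathcal F^j$, then $S'\in\mathcal F^j$ and $\phi_e^{t,j}(S')\ge\phi_e^{t,j}(S)$ for all $e\in S'$.*

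**State and Transition Dynamics:** Each rented unit has a random destination resource and a random usage duration in $\{1,2,\dots,\infty\}$. Let $b\in\mathbb Z_+^n$ count the units of a rental by destination, so that $\|b\|_1=\|a_e\|_1$. The *effect* of the rental is $D=b-a_e$, and its mean is $d_e$.

The distribution of $b$ depends only on $e$. We refer to the bundles $a_e$ together with these distributions as the *catalog*. A catalog has *known outcomes* if every $b$ is deterministic. Given $b$, the durations may have any joint distribution, which may depend on the period, type and product. Each rental draws its destinations and durations independently of the past, and the firm observes the units only as they return.

For a given rental, let $R^t$ be the vector of units that are back by the start of period $t$. Let $q^t$ be the on-hand inventory at the start of period $t$, with $q^1=C$. Each of $D$, $d_e$ and $D-d_e$ is a difference of two nonnegative vectors whose entries sum to at most $L$. Thus, each has norm at most $\sqrt2L$.

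If $b=a_e$ is a unit vector, then we recover the model of Rusmevichientong et al. (2020) with heterogeneous customers. A one-way trip with a reserved dock takes a vehicle at its origin and a free dock at its destination, and it returns the opposite pair. A lost unit can be sent to a dummy resource. An opportunity to repair or reposition units can be treated as a customer with negative revenue.

We use the following lemma to scale rental probabilities down. It is the sub-assortment sampling procedure of Feng et al. (2024); see also Goyal et al. (2025).

**Lemma 2.2 (Thinning)** *For any $S\in\mathcal F^j$ and $u\in[0,1]^{\mathcal E}$, we can offer a random subset of $\{e\in S:u_e>0\}$ so that each $e\in S$ is chosen with probability $u_e\phi_e^{t,j}(S)$.*

*Proof:* Start with residuals $g_e=u_e\phi_e^{t,j}(S)$ and unassigned probability $\omega=1$. Let $S'=\{e:g_e>0\}$. By Assumption 2.1, $g_e\le\omega\,\phi_e^{t,j}(S')$ on $S'$. Offer $S'$ with probability $\nu=\min_{e\in S'}g_e/\phi_e^{t,j}(S')\le\omega$. Subtract $\nu\phi_e^{t,j}(S')$ from each residual and $\nu$ from $\omega$. The set $S'$ shrinks, and Assumption 2.1 preserves the inequality. Repeat until $S'$ is empty, and offer nothing with the remaining probability. ∎

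**Fluid Bound:** Let $\mathcal X$ be the polytope of vectors with entries $x_e^{t,j}=p^{t,j}\sum_S z^{t,j}(S)\phi_e^{t,j}(S)$, where each $z^{t,j}$ is a distribution on $\mathcal F^j$. Write $\mathbb E^{s,j,e}$ for the expectation over a rental of $e$ by type $j$ in period $s$. Define

$$y^t(x)=C+\sum_{s<t}\sum_{j,e}x_e^{s,j}\,\mathbb E^{s,j,e}\{R^t-a_e\}.$$

The fluid bound is

$$Z^*=\max_{x\in\mathcal X}\Big\{\,r^\top x\ :\ y^t(x)\ge\sum_{j,e}x_e^{t,j}a_e\quad\forall\,t\in\mathcal T\Big\}.\tag{1}$$

Separation in the dual of (1) is a static assortment problem, so (1) is tractable whenever that problem is.

We fix an optimal solution $x$, which we call the *plan*, and write $y^t=y^t(x)$ and $x_e^t=\sum_jx_e^{t,j}$. For a function $f$ of a rental, let

$$\hat{\mathbb E}^s\{f\}=\sum_{j,e}x_e^{s,j}\,\mathbb E^{s,j,e}\{f\}.$$

The planned number of units due in is $U^t=\sum_{s<t}\hat{\mathbb E}^s\{b-R^t\}$. For $t\in\mathcal T$, we have

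$$y^t\ge0,\qquad U^t\ge0,\qquad y^t+U^t=C+\sum_{s<t}\hat{\mathbb E}^s\{d_e\},\qquad \|y^t+U^t\|_1=B.\tag{2}$$

Both of our policies choose multipliers $u_e^t\in[0,1]$ at the start of period $t$, sample an assortment from the plan, and apply Lemma 2.2. Given the past, a customer of type $j$ then arrives and rents $e$ with probability $u_e^tx_e^{t,j}$.

**Lemma 2.3 (Comparison with the Fluid Bound)** *No policy has expected revenue above $Z^*$. Suppose that a policy has unconditional rental probabilities $\tilde x$ with $(1-\alpha)x\le\tilde x\le x$, and that $\mathbb E\{q_i^t\}\le\alpha C_i$ whenever $y_i^t\le L$. Then its expected revenue is at least $(1-\alpha)Z^*$.*

*Proof:* Let $g_i^t(\cdot)$ be the slack of constraint $(i,t)$ in (1), which is affine with $g_i^t(0)=C_i$. For any policy, $\tilde x\in\mathcal X$, the expected revenue is $r^\top\tilde x$, and $g_i^t(\tilde x)$ is the expected stock just after the rental in period $t$. Thus $0\le g_i^t(\tilde x)\le\mathbb E\{q_i^t\}$, which gives the first statement.

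Let $\mu\ge0$ be optimal multipliers for (1), and define $\rho$ by the identity

$$r^\top x'+\sum_{i,t}\mu_i^t\,g_i^t(x')=\sum_{i,t}\mu_i^tC_i+\rho^\top x'.$$

The plan maximizes this expression over $\mathcal X$, with value $Z^*$. By Lemma 2.2, setting any entry of $x$ to zero keeps it in $\mathcal X$, so $\rho\ge0$ on the support of $x$. If $\mu_i^t>0$, then the constraint is tight, so $y_i^t\le L$ and $g_i^t(\tilde x)\le\alpha C_i$. The identity at $\tilde x$ now gives

$$r^\top\tilde x\ge(1-\alpha)\Big(\sum_{i,t}\mu_i^tC_i+\rho^\top x\Big)=(1-\alpha)Z^*.\qquad∎$$

We also use a standard concentration inequality. Let $X^1,X^2,\dots$ be adapted, let $\mathbb E_s$ denote expectation given the history before $X^s$, and let $\gamma>0$ satisfy $\gamma|X^s|\le1$. Then, for $v>0$,

$$\Pr\Big\{\exists\,k:\ \sum_{s\le k}(X^s-\mathbb E_sX^s)\ge\gamma\sum_{s\le k}\mathbb E_s\{(X^s)^2\}+\frac v\gamma\Big\}\le e^{-v}.\tag{3}$$

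Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\exp\big(\gamma\sum(X^s-\mathbb E_sX^s)-\gamma^2\sum\mathbb E_s\{(X^s)^2\}\big)$ is a supermartingale, and the maximal inequality applies.

## 3. A Linear Feedback Policy

In this section, we construct a policy for an arbitrary catalog and bound its loss in terms of the noise that its feedback fails to remove.

### 3.1 Specification of the Policy

A rental is *open* until all of its units are back. Let $O^t$ indicate that it is open at the start of period $t$, and let $\tau$ be the first period after the rental with $O^\tau=0$. The firm books the mean effect when the rental is made, and it books the surprise when the rental closes. The booked effect, and its excess over the change in on-hand inventory, are

$$K^t=d_e+(1-O^t)(D-d_e),\qquad P^t=K^t-(R^t-a_e)=O^t(a_e+d_e-R^t).$$

Note that $|P_i^t|\le L$. Let $\kappa\ge1$ be the smallest number such that

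$$U_i^t\le\kappa C_i\quad\text{and}\quad\sum_{s<t}\hat{\mathbb E}^s\{|P_i^t|\}\le\kappa C_i\qquad\forall\,i,\ t\in\mathcal T.$$

An open rental holds at least one unit, so (2) gives

$$\sum_{s<t}\hat{\mathbb E}^s\{O^t\}\le B,\qquad \kappa\,C_{\min}\le LB.\tag{4}$$

Under known outcomes, $P^t=b-R^t$. The two conditions defining $\kappa$ then coincide, and $\kappa C_{\min}\le B$.

Set $c=\kappa LC_{\min}$, and define

$$G^s=\hat{\mathbb E}^s\{d_ed_e^\top\},\qquad Q^s=\sum_{r\le s}\hat{\mathbb E}^r\big\{\mathbb 1_{\{\tau=s+1\}}(D-d_e)(D-d_e)^\top\big\}.$$

The matrix $G^s$ describes the directions in which we can push the inventory in period $s$. The matrix $Q^s$ describes the surprises revealed at the end of that period. Starting from $M^1=0$, compute

$$M^{s+1}=(I-G^s/c)\,M^s\,(I-G^s/c)+Q^s,\qquad V=\max_{t\in\mathcal T}\|M^t\|.\tag{5}$$

Finally, let

$$\ell=\ln\big(2(2n+m)BT\big),\qquad \epsilon=\frac{\sqrt{8(c+V)\,\ell}}{C_{\min}},\qquad\theta=1-5\epsilon.$$

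Let $K^{s,t}$ and $P^{s,t}$ be the realized values of $K^t$ and $P^t$ for the rental made in period $s$, and zero if there was none. If $\epsilon\ge1/11$, the policy offers nothing. Otherwise, it proceeds as follows in period $t$.

- **Error:** Compute
$$w^t=\sum_{s<t}\Big(K^{s,t}-\hat{\mathbb E}^s\big\{\theta d_e+u_e^s(K^t-d_e)\big\}\Big),$$
where past multipliers are treated as constants inside $\hat{\mathbb E}^s$.
- **Stopping:** If $q_i^t<L$ for some $i$, or $|d_e^\top w^t|>2\epsilon LC_{\min}$ for some $e$, then set all multipliers to zero from now on.
- **Feedback:** Otherwise, use $u_e^t=\theta-d_e^\top w^t/c$.

The vector $w^t$ is the booked inventory minus its target under the scaled plan. The term involving $K^t-d_e$ vanishes when durations are independent of destinations. The policy favors the products whose mean effect reduces the error. Before it stops, we have $|u_e^t-\theta|\le2\epsilon/\kappa$, so $u_e^t\in[1-7\epsilon,1]$.

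### 3.2 Performance Guarantee

**Theorem 3.1 (Performance of the Feedback Policy)** *For every catalog and instance, the feedback policy has expected revenue at least*

$$\Big(1-32\,\frac{\sqrt{(\kappa LC_{\min}+V)\,\ell}}{C_{\min}}\Big)Z^*.$$

*Under known outcomes, $V=0$, so the fraction is $1-32\sqrt{\kappa L\ell/C_{\min}}$.*

As an illustration, consider one-way trips with reserved docks, where each station starts half full. We have $L=2$. The vehicles and free docks of a station, counting those due in, always add up to its capacity, so $\kappa\le2$. The loss is at most $64\sqrt{\ell/C_{\min}}$ for every network and every demand pattern. We have not tried to optimize the constants.

Since $11\sqrt8\le32$, it is enough to prove the fraction $1-11\epsilon$. Since $Z^*\ge0$, we may assume that $\epsilon<1/11$. Let $\sigma^2=2(c+V)$, so that $\epsilon C_{\min}=2\sigma\sqrt\ell$. Then $\sigma^2\ge2LC_{\min}\ge44L\sigma\sqrt\ell$, which yields

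$$\sigma\ge44L\sqrt\ell,\qquad \epsilon C_{\min}\ge L,\qquad c\ge2L^2.\tag{6}$$

For a period $t$ and a unit vector $\lambda$, define a backward sequence by

$$\lambda^t=\lambda,\qquad\lambda^s=(I-G^s/c)\lambda^{s+1}\quad\text{for }s<t.\tag{7}$$

When $c\ge2L^2$, we have $0\preceq G^s/c\preceq I$, so $\|\lambda^s\|^2\le\|\lambda^{s+1}\|^2-(\lambda^{s+1})^\top G^s\lambda^{s+1}/c$. Summing this inequality and unrolling (5), we obtain

$$\|\lambda^s\|\le1,\qquad\sum_{s<t}(\lambda^{s+1})^\top G^s\lambda^{s+1}\le c,\qquad\sum_{s<t}(\lambda^{s+1})^\top Q^s\lambda^{s+1}=\lambda^\top M^t\lambda.\tag{8}$$

In the analysis, $\mathbb E_s$ conditions on everything before period $s$, including the future returns of earlier rentals. Let $Y^t=\sum_{s<t}(P^{s,t}-\mathbb E_sP^{s,t})$. The next lemma bounds the two random quantities that determine the on-hand inventory.

**Lemma 3.2 (Size of the Errors)** *With probability at least $1-1/B$, the following hold for all $i$ and $e$, in every period up to and including the one in which the policy stops, if it does:*

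$$|w_i^t|\le\epsilon C_{\min},\qquad|d_e^\top w^t|\le\sqrt2\,\epsilon LC_{\min},\qquad|Y_i^t|\le\epsilon C_i.$$

*Proof:* Let $\xi^{r,t}=K^{r,t}-\mathbb E_rK^{r,t}$ for $t>r$, and let $\xi^{r,r}=0$. Before the policy stops, $\mathbb E_rK^{r,t}=\hat{\mathbb E}^r\{u_e^rK^t\}$ and $\hat{\mathbb E}^r\{(u_e^r-\theta)d_e\}=-G^rw^r/c$. Hence, up to and including the stopping period, $w^t$ agrees with the solution of

$$w^1=0,\qquad w^{s+1}=(I-G^s/c)w^s+\sum_{r\le s}(\xi^{r,s+1}-\xi^{r,s}).$$

We use this recursion to define $w^t$ in later periods as well.

Fix $t$ and a unit vector $\lambda$. Unrolling the recursion with (7) and grouping the terms by $r$ gives

$$\lambda^\top w^t=\sum_{r<t}(X^r-\mathbb E_rX^r).$$

Here $X^r=0$ if there is no rental in period $r$. Otherwise,

$$X^r=(\lambda^{r+1})^\top d_e+\mathbb 1_{\{\tau\le t\}}(\lambda^\tau)^\top(D-d_e).$$

We have $|X^r|\le3L$. Since the multipliers are at most one, (8) gives

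$$\sum_{r<t}\mathbb E_r\{(X^r)^2\}\le2\sum_{s<t}(\lambda^{s+1})^\top(G^s+Q^s)\lambda^{s+1}\le\sigma^2.$$

By (6), we can apply (3) to $\pm X^r$ with $\gamma=\sqrt\ell/\sigma$ and $v=\ell$. Thus, $|\lambda^\top w^t|\le2\sigma\sqrt\ell=\epsilon C_{\min}$, except with probability $2e^{-\ell}$. We use this for the $n$ coordinate vectors and for the directions of the nonzero vectors $d_e$.

For $Y_i^t$, we have $|P_i^{s,t}|\le L$ and

$$\sum_{s<t}\mathbb E_s\{(P_i^{s,t})^2\}\le L\kappa C_i\le(\sigma C_i/C_{\min})^2.$$

The same argument, with $\sigma C_i/C_{\min}$ in place of $\sigma$, gives $|Y_i^t|\le\epsilon C_i$, except with probability $2e^{-\ell}$. The total failure probability is at most $2(2n+m)Te^{-\ell}=1/B$. ∎

**Proof of Theorem 3.1:** We have $q^t=C+\sum_{s<t}(K^{s,t}-P^{s,t})$. For each rental, $K^t-P^t-d_e$ has the same mean as $-(b-R^t)$. Substituting the definitions of $w^t$ and $Y^t$, and using (2), we find that up to and including the stopping period,

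$$q^t=(1-\theta)C+\theta y^t+w^t-Y^t-\sum_{s<t}\hat{\mathbb E}^s\{(u_e^s-\theta)(b-R^t)\}.$$

Entry $i$ of the last sum has absolute value at most $(2\epsilon/\kappa)U_i^t\le2\epsilon C_i$. On the event of Lemma 3.2, it follows that

$$\epsilon C_i\le q_i^t\le9\epsilon C_i+y_i^t.$$

Since $\epsilon C_i\ge L$, neither stopping condition is ever met on this event.

Therefore, $x\ge\tilde x\ge(1-7\epsilon)(1-1/B)x\ge(1-8\epsilon)x$, where we use $1/B\le\epsilon$. Also, $q_i^t\le B$ always holds. So if $y_i^t\le L$, then $\mathbb E\{q_i^t\}\le9\epsilon C_i+L+1\le11\epsilon C_i$. Lemma 2.3 with $\alpha=11\epsilon$ completes the proof. ∎

## 4. Characterizing the Transition Dynamics

Theorem 3.1 is useful over long horizons when $V$ does not grow with $T$. In this section, we identify the catalogs for which this is always the case, and we show that no policy can succeed for the others.

### 4.1 Steerable Catalogs

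Call a vector $o\in\mathbb R_+^{\mathcal E}$ *balanced* if $\sum_eo_ed_e=0$. A catalog is **steerable** if, for every balanced $o$ and every $e$ with $o_e>0$, each possible effect of product $e$ lies in

$$\operatorname{span}\{d_f:o_f>0\}.$$

The balanced vectors form a polyhedral cone, and it suffices to check its finitely many extreme rays.

**Theorem 4.1 (Dichotomy)** *For every catalog, there is a constant $A$ that depends only on the catalog and for which the following holds.*

*(a) If the catalog is steerable, then on every instance the feedback policy has expected revenue at least*
$$\Big(1-A\,\frac{\sqrt{B\ln(2BT)}}{C_{\min}}\Big)Z^*.$$

*(b) If the catalog is not steerable, then for every $T$ and all inventories with $C_{\min}\ge L$, there is a stationary instance with $Z^*>0$ on which every policy has expected revenue at most $(AB^2/T)\,Z^*$.*

With equal inventories, a steerable catalog thus needs $O(\log T)$ units per resource to reach any fixed fraction below one. Any other catalog needs $\Omega(\sqrt T)$ units to reach any fixed positive fraction. The latter rate is tight up to a logarithmic factor, because (8) gives $V\le2L^2T$ in Theorem 3.1.

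The next proposition shows the range of the condition.

**Proposition 4.2 (Examples)** *A catalog is steerable in each of the following cases.*

*(i) It has known outcomes.*

*(ii) Every product takes a single unit.*

*(iii) Each resource has a good and a damaged version. Every product is either a rental, which takes a bundle of good units and returns each one good or damaged, or a repair, which turns one damaged unit into a good one.*

*Proof:* In case (i), $D=d_e$.

In case (ii), product $e$ moves a unit from a resource $i(e)$ to a random resource $J_e$. Let $o$ be balanced, and let $\lambda$ be orthogonal to all $d_e$ with $o_e>0$. For these products, $\mathbb E\{\lambda_{J_e}\}=\lambda_{i(e)}$. Multiplying the balance equation by the vector $(\lambda_1^2,\dots,\lambda_n^2)$ gives $\sum_eo_e\operatorname{Var}(\lambda_{J_e})=0$. Thus, $\lambda$ is orthogonal to every possible effect of these products.

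In case (iii), if a rental in a balanced mix can damage a resource, then balance forces a repair of that resource into the mix. Every effect of the rental is a linear combination of the effects of these repairs. ∎

Cases (i) and (ii) cannot be combined freely. Consider three resources and two products. Product 1 takes a unit of resource 1 and returns it to resource 2 or 3 with equal probability. Product 2 takes one unit each of resources 2 and 3 and returns both to resource 1. The mix $(2,1)$ is balanced, but neither mean effect changes $q_2-q_3$, whereas every rental of product 1 does. We refer to this example as the *split-and-join* catalog.

### 4.2 Proof of the Dichotomy

The difficulty in part (a) is that the plan need not be balanced in any period. The noise created by a product may become correctable only much later. We use two lemmas. The first shows that noise is dominated by the ability to correct it, up to the increments of a bounded sequence.

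**Lemma 4.3 (Deferred Noise)** *For a steerable catalog, there are constants $A_0$ and $A_1$ with the following property. Every plan admits symmetric matrices $\Phi^0=0,\Phi^1,\dots,\Phi^{T-1}$ such that $\|\Phi^s\|\le A_1B$ and*
$$Q^s\preceq A_0G^s+\Phi^s-\Phi^{s-1}\qquad\text{for }1\le s<T.$$

*Proof:* For $z\in\mathbb R^{\mathcal E}$, let $G(z)=\sum_ez_ed_ed_e^\top$ and $\Sigma(z)=\sum_ez_e\Sigma_e$, where $\Sigma_e$ is the covariance matrix of the effect of product $e$. If $o$ is balanced, then steerability puts the range of $\Sigma(o)$ inside that of $G(o)$. So $\Sigma(o)$ is dominated by a multiple of $G(o)$. Taking the largest multiple over the extreme rays and using linearity, we obtain $A_0$ such that

$$\Sigma(o)\preceq A_0G(o)\qquad\text{for all balanced }o.\tag{9}$$

Call a set of products *acyclic* if it supports no nonzero balanced vector. By compactness, and because there are finitely many such sets, there is a constant $H$ such that

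$$\|z\|_1\le H\Big\|\sum_ez_ed_e\Big\|\qquad\text{for all }z\ge0\text{ with acyclic support}.$$

Every nonnegative vector is the sum of a balanced vector and a nonnegative vector with acyclic support. To see this, repeatedly subtract the largest possible multiple of a nonzero balanced vector that lies within the current support.

Starting from $z^0=0$, apply this decomposition in each period to write

$$z^{s-1}+x^s=o^s+z^s,$$

where $o^s$ is balanced and $z^s\ge0$ has acyclic support. Then $\sum_ez_e^sd_e=\sum_{r\le s}\hat{\mathbb E}^r\{d_e\}$, which has norm at most $2B$ by (2). Hence, $\|z^s\|_1\le2HB$.

To account for the rentals that are still open, let

$$\Omega^s=\sum_{r\le s}\hat{\mathbb E}^r\{O^{s+1}(D-d_e)(D-d_e)^\top\}.$$

By (4), $\|\Omega^s\|\le2L^2B$. Also, $Q^s=\Sigma(x^s)-\Omega^s+\Omega^{s-1}$. Set

$$\Phi^s=\Sigma(z^s)-A_0G(z^s)-\Omega^s.$$

Since $x^s=o^s+z^s-z^{s-1}$ and $G^s=G(x^s)$, inequality (9) gives

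$$Q^s-A_0G^s-(\Phi^s-\Phi^{s-1})=\Sigma(o^s)-A_0G(o^s)\preceq0.$$

The norm bound holds with $A_1=2L^2(2H(1+A_0)+1)$. ∎

The increments of $\Phi^s$ would telescope in (8) if the vectors $\lambda^s$ were constant. The second lemma shows that these vectors travel a bounded distance, however long the horizon is.

**Lemma 4.4 (Bounded Path Length)** *For every finite set $\mathcal V$ of unit vectors, there is a constant $\Gamma$ with the following property. Suppose that*
$$\lambda_{k+1}=\lambda_k-\sum_{v\in\mathcal V}\alpha_{k,v}\,(v^\top\lambda_k)\,v,\qquad\alpha_{k,v}\ge0,\qquad\sum_v\alpha_{k,v}\le1.$$
*Then $\sum_k\sum_v\alpha_{k,v}|v^\top\lambda_k|\le\Gamma\|\lambda_0\|$.*

*Proof:* We call the double sum the *length*. It bounds the distance traveled. As in the derivation of (8),

$$\|\lambda_k\|^2-\|\lambda_{k+1}\|^2\ge\sum_v\alpha_{k,v}(v^\top\lambda_k)^2.\tag{10}$$

The component of $\lambda_0$ orthogonal to $\mathcal V$ has no effect on the length, so we work in the span of $\mathcal V$. There, $|\lambda|_{\mathcal V}=\max_{v\in\mathcal V}|v^\top\lambda|$ is equivalent to the Euclidean norm.

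We use induction on $|\mathcal V|$, the empty set being trivial. By the induction hypothesis and the remark above, there is $\Gamma_0\ge1$ such that a sequence using only a proper subset $\mathcal W$ has length at most $\Gamma_0|\lambda_0|_{\mathcal W}$. Suppose that vectors $p_k$ are also added at the steps of such a sequence. The resulting sequence is the sum of unperturbed sequences started from $\lambda_0$ and from each $p_k$. Its length is therefore at most

$$\Gamma_0\Big(|\lambda_0|_{\mathcal W}+\sum_k\|p_k\|\Big).\tag{11}$$

Scale so that $|\lambda_0|_{\mathcal V}=1$, and let $\delta=1/(4\Gamma_0)$. One of the numbers $|v^\top\lambda_0|$ equals one. Hence, at least one of the intervals $(\delta^{j+1},\delta^j)$ with $0\le j<|\mathcal V|$ contains none of them. Let $\eta=\delta^j$ for such an interval. Call $v$ *large* if $|v^\top\lambda_0|\ge\eta$. The other vectors form a proper subset $\mathcal W$ with $|\lambda_0|_{\mathcal W}\le\delta\eta$.

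Run the sequence until its length first exceeds $\eta/2$, and call these steps a *phase*. A single step has length at most $\|\lambda_0\|$, so the phase has length at most $2\|\lambda_0\|$. If it never ends, then we are done.

Otherwise, let $\Lambda$ be the length contributed by large vectors during the phase. Treating their moves as the perturbations in (11), we get

$$\eta/2<\Lambda+\Gamma_0(\delta\eta+\Lambda),$$

so $\Lambda\ge\eta/(8\Gamma_0)$. At the start of each step of the phase, $\|\lambda_k-\lambda_0\|\le\eta/2$, so $|v^\top\lambda_k|\ge\eta/2$ for every large $v$. By (10), the squared norm falls during the phase by at least

$$\frac\eta2\,\Lambda\ge\frac{\delta^{2|\mathcal V|}}{16\,\Gamma_0}.$$

By norm equivalence, $\|\lambda_0\|$ is bounded by a constant under our scaling. Thus, each phase multiplies the norm by at most a constant smaller than one that depends only on $\mathcal V$. Repeating the argument, the lengths of the phases are bounded by a geometric series. ∎

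**Proof of Theorem 4.1:** For part (a), if $C_{\min}<2L$, then the policy offers nothing and the claim holds for large enough $A$. So assume that $C_{\min}\ge2L$, which gives $c\ge2L^2$.

Fix $t$ and a unit vector $\lambda$. The sequence (7), read backward in time, has the form in Lemma 4.4. The vectors are $d_e/\|d_e\|$ for $d_e\ne0$, and the weights are $x_e^s\|d_e\|^2/c$. Hence, $\sum_s\|\lambda^{s+1}-\lambda^s\|\le\Gamma$, where $\Gamma$ depends only on the catalog. Using (8), Lemma 4.3 and summation by parts,

$$\begin{aligned}\lambda^\top M^t\lambda&\le A_0c+\sum_{s<t}(\lambda^{s+1})^\top(\Phi^s-\Phi^{s-1})\lambda^{s+1}\\&=A_0c+\lambda^\top\Phi^{t-1}\lambda+\sum_{s<t-1}(\lambda^{s+1}-\lambda^{s+2})^\top\Phi^s(\lambda^{s+1}+\lambda^{s+2})\\&\le A_0c+A_1B(1+2\Gamma).\end{aligned}$$

By (4), $c\le L^2B$. Therefore, $c+V$ is at most a catalog constant times $B$, and part (a) follows from Theorem 3.1.

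For part (b), take a balanced $o$ and a product $e^*$ that violate the definition, and normalize so that $\sum_eo_e=1$. There is a unit vector $\lambda$, orthogonal to all $d_e$ with $o_e>0$, such that $v=\mathbb E\{(\lambda^\top D)^2\}>0$ for product $e^*$.

In each period, let a customer who wants only product $e$ arrive with probability $o_e$, and let her rent it whenever it is offered. All durations equal one. Product $e^*$ has revenue one, and all other products have revenue zero. Serving every customer keeps $y^t=C$, which is feasible in (1). So $Z^*=o_{e^*}T$.

Under any policy, $\lambda^\top q^t$ is a martingale, and each rental of $e^*$ contributes $v$ to its conditional variance. Hence, $v$ times the expected revenue is at most $\mathbb E\{(\lambda^\top q^{T+1}-\lambda^\top C)^2\}\le2B^2$. Part (b) holds with $A=2/(v\,o_{e^*})$. ∎

The constant in part (a) may be very large. The policy does not use it, and the guarantee for a particular instance can be computed directly from (5).

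## 5. Dependence on the Selling Horizon

The feedback policy stops for good after an unlikely run of bad luck, which is why $T$ appears in its guarantee. In this section, we show that the firm can recover from such runs under known outcomes, and that it cannot always do so otherwise.

### 5.1 Known Outcomes

**Theorem 5.1 (Guarantee for All Horizons)** *If the catalog has known outcomes, then the policy below has expected revenue at least*
$$\Big(1-56\sqrt{\frac{\kappa\,mL\,(n+5)\ln(B+1)}{C_{\min}}}\Big)Z^*,$$
*where $\kappa\le B/C_{\min}$.*

The policy follows a fixed path on the integer lattice. If it falls too far behind, it waits for the path to revisit the point at which it left. Only the most recent departure from each point matters, and the number of points does not depend on $T$.

**Parameters:** In this section, we reset

$$\epsilon=7\sqrt{\frac{\kappa\,mL\,(n+5)\ln(B+1)}{C_{\min}}},\qquad\theta=1-4\epsilon,\qquad\eta=\frac\epsilon\kappa,\qquad h=\Big\lfloor\frac{\epsilon C_{\min}}{3mL}\Big\rfloor,\qquad\delta=e^{-\eta h/8}.$$

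If $\epsilon\ge1/8$, the policy offers nothing. Otherwise, direct substitution gives

$$h\ge3,\qquad h\ge\frac{\epsilon C_{\min}}{6mL},\qquad\delta\le(B+1)^{-(n+5)},\qquad\frac{2h}\eta\le B.\tag{12}$$

**Reference Path:** Let $X_e^t=\sum_{s<t}x_e^s$. At the start of period $t\ge2$, release an *order* for each product $e$ with $\lfloor\theta X_e^t\rfloor>\lfloor\theta X_e^{t-1}\rfloor$. List all orders chronologically, breaking ties in a fixed way. The reference path starts at $C$ and moves by $d_e$ at each order for $e$.

Every point of the path in period $t$ is within $2mL$, in each coordinate, of

$$\pi^t=(1-\theta)C+\theta(y^t+U^t).$$

Since $\pi_i^t\ge4\epsilon C_i\ge2mL$, these points are nonnegative integer vectors whose entries sum to $B$. So the path visits at most $(B+1)^n$ distinct points.

**Policy:** Keep a pointer, initially at $C$, and a backlog $\beta_e$ for each product, initially zero.

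- **Orders:** *Adopt* an order for $e$ if the pointer is at the point from which this order departs and $\beta_e<h$. In that case, move the pointer by $d_e$ and increase $\beta_e$ by one. Otherwise, ignore the order.
- **Offers:** Use $u_e^t=0$ if $e$ is out of stock or $\beta_e=-h$. Otherwise, use $u_e^t=\theta+\eta$ if $\beta_e>0$, and $u_e^t=\theta-\eta$ if $\beta_e\le0$.
- **Rentals:** When $e$ is rented, decrease $\beta_e$ by one.

We always have $|\beta_e|\le h$. The *inventory position*, which counts the units on hand and those due in, equals the pointer minus $\sum_e\beta_ed_e$.

**Proof of Theorem 5.1:** We can generate the same process as follows. Independently across periods, draw at most one *proposal*. It is an *ordinary* proposal for $(j,e)$ with probability $(\theta-\eta)x_e^{t,j}$, and a *spare* one with probability $2\eta x_e^{t,j}$. Draw its durations whether or not it is accepted. Subject to stock, accept an ordinary proposal if $\beta_e>-h$, and accept a spare one if $\beta_e>0$.

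*Step 1: Shortages are rare.* Fix $t$. Let $W_i^s\in[0,L]$ be the number of units of resource $i$ that the proposal of period $s<t$ would still owe at the start of period $t$. Let $\mathcal S^t$ be the event that

$$\sum_{s<r}(W_i^s-\mathbb EW_i^s)>\epsilon C_i\qquad\text{for some }i\text{ and some }r\le t.$$

We have $\sum_s\mathbb E\{(W_i^s)^2\}\le L\kappa C_i$. Inequality (3), with $\gamma=\eta/(2L)$ and $v=\gamma\epsilon C_i/2\ge\eta h/8$, gives $\Pr\{\mathcal S^t\}\le n\delta$. This event is independent of the proposal in period $t$.

Outside $\mathcal S^t$, every product is in stock in period $t$, wherever the pointer is. To see this, let $r\le t$ be the period of the latest adoption, with $r=1$ if there is none. The inventory position of resource $i$ is at least $\pi_i^r-2mL-hmL$. Each product has been rented at most $2h$ times since that adoption, and these rentals owe at most $2hmL$ units. Rentals made before period $r$ owe at most $(\theta+\eta)U_i^r+\epsilon C_i$ units. Therefore,

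$$q_i^t\ge4\epsilon C_i-\eta U_i^r-\epsilon C_i-5hmL\ge2\epsilon C_i-5hmL\ge L.$$

*Step 2: Full backlogs are rare.* Fix $e$ and $t$. Let $\beta^r$ be the backlog of $e$ after the orders of period $r$. For $r\le t$, let $X(r)=X_e^t-X_e^r$. Let $N(r)$ count the proposals for $e$ in periods $r,\dots,t-1$, and let $N_0(r)$ count the ordinary ones. The number of orders for $e$ in periods $r+1,\dots,t$ is within one of $\theta X(r)$.

Apply (3) backward in time from $t$, with $\gamma=\eta/2$ and $v=\eta h/8$. With probability at least $1-2\delta$,

$$N(r)\ge\Big(\theta+\frac\eta2\Big)X(r)-\frac h4,\qquad N_0(r)\le\Big(\theta-\frac\eta2\Big)X(r)+\frac h4\qquad\forall\,r\le t.\tag{13}$$

Let $s$ be the latest period with $X(s)\ge2h/\eta$, with $s=1$ if there is none. Using $\beta^1=0$ and (12), in both cases we have

$$|\beta^s|\le\eta X(s)/2,\qquad X(s)\le B+1.\tag{14}$$

Suppose that (13) holds and that no proposal for $e$ in periods $s,\dots,t-1$ meets a shortage. If $\beta^r\le0$ in one of these periods, take the last such $r$. Every later proposal for $e$ before period $t$ is accepted, so

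$$\beta^t\le\theta X(r)+1-(N(r)-1)\le2+h/4.$$

If there is no such $r$, then (13) and (14) give $\beta^t\le\beta^s+\theta X(s)+1-N(s)\le1+h/4$. In both cases, $\beta^t<h$. By Step 1 and $n\le B$,

$$\Pr\{\beta^t=h\}\le2\delta+(B+1)n\delta\le(B+1)^2\delta.$$

An order for $e$ in period $t+1$ finds a backlog of at most $\beta^t$. Thus, each order finds a full backlog with probability at most $(B+1)^2\delta$.

*Step 3: Ignored orders are rare.* Suppose that order $k$ is ignored while the pointer is at the point $v$. The first order after the latest adoption departs from $v$. If there has been no adoption, the same is true of the very first order. Hence, the last order up to $k$ that departs from $v$ comes after the latest adoption. That order was ignored with the pointer at $v$, so it found a full backlog.

For each $v$, the identity of this last order is deterministic. A union bound over the points of the path shows that order $k$ is ignored with probability at most

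$$\bar\delta=(B+1)^{n+2}\delta.$$

*Step 4: Exhausted backlogs are rare.* In the notation of Step 2, suppose that (13) holds and that all orders for $e$ in periods $s+1,\dots,t$ are adopted. There are at most $B+2$ such orders. If $\beta^r>0$ for some $r$ with $s\le r<t$, take the last such $r$. Only ordinary proposals are accepted after it, so

$$\beta^t\ge1+(\theta X(r)-1)-(N_0(r)+1)\ge-1-h/4.$$

If there is no such $r$, then $\beta^t\ge\beta^s+\theta X(s)-1-N_0(s)\ge-1-h/4$. In both cases, $\beta^t>-h$. Together with Step 1 and (12), this gives

$$\Pr\{u_e^t=0\}\le(n+2)\delta+(B+2)\bar\delta\le(B+1)^{n+4}\delta\le1/B.$$

*Step 5: Revenue.* By (12), $1/B\le\eta$. Hence,

$$x\ge\tilde x\ge(\theta-2\eta)x\ge(1-6\epsilon)x.$$

In particular, the expected number of units due in at resource $i$ in period $t$ is at least $(\theta-2\eta)U_i^t$.

By Step 3, after the orders of period $t$, the pointer equals $C+\sum_e\lfloor\theta X_e^t\rfloor d_e$, except with probability $\bar\delta\le1/B$. The inventory position never exceeds $B$, so its expectation is at most $\pi_i^t+(h+1)mL+1\le\pi_i^t+\epsilon C_i$. Subtracting the units due in,

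$$\mathbb E\{q_i^t\}\le5\epsilon C_i+y_i^t+2\eta U_i^t\le7\epsilon C_i+y_i^t.$$

Since $L\le\epsilon C_i$, Lemma 2.3 applies with $\alpha=8\epsilon$. ∎

### 5.2 Random Outcomes

The next proposition shows that neither the horizon nor the total inventory can be dropped from Theorem 4.1(a).

**Proposition 5.2 (Limits for Steerable Catalogs)** *Let $k\ge2$ and $T\ge k$ be integers.*

*(a) For one fixed steerable catalog, there is an instance with all inventories equal to $k$ on which no policy earns more than $(2k\,9^k/T)\,Z^*$.*

*(b) For another, there is an instance with $C_{\min}=k$ and $B=T+4k$ on which no policy earns more than $(68\,k^2/B)\,Z^*$.*

*Proof:* In both instances, durations equal one, and each customer wants a single product, which she rents if it is offered.

For part (a), take two resources and two products. Each product takes one unit of each resource and returns both units to the same resource. This is resource 1 with probability $2/3$ for the first product, and with probability $1/3$ for the second. Both mean effects are nonzero, and all effects are multiples of $(1,-1)$, so the catalog is steerable. Give each product arrival probability $1/2$ and revenue one. Then $Z^*=T$.

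Every rental lowers $q_1$ by one with probability at least $1/3$, and no rental is possible once $q_1=0$. Since $q_1\le2k$, each successive block of $2k$ rentals is the last with probability at least $9^{-k}$. The expected number of rentals is therefore at most $2k\,9^k$.

For part (b), modify the split-and-join catalog so that product 1 also turns one unit of a fourth resource into one unit of a fifth. The only balanced vector is now zero, so the catalog is steerable. Give the fourth resource $T$ units and each of the others $k$ units. Let products 1 and 2 have arrival probabilities $2/3$ and $1/3$, and revenues one and zero. Then $Z^*=2T/3\ge2B/15$.

Under any policy, $q_2-q_3$ is a martingale that starts at zero and has absolute value at most $3k$. It moves by $\pm1$ at each rental of product 1. So the expected revenue is at most $9k^2$. ∎

## 6. Conclusions

We characterized the finite catalogs for which logarithmic inventories suffice to approach the fluid bound under arbitrarily non-stationary demand. The answer depends only on whether each balanced mix of rentals can correct its own noise, and a single linear feedback policy works whenever it can. Under known outcomes, the required inventories do not grow with the horizon.

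Three questions remain open. First, Theorem 5.1 and Proposition 5.2 show that some steerable catalogs admit a guarantee for all horizons while others do not, and we do not know where the boundary lies. Second, under known outcomes, it would be useful to have one guarantee that is both independent of the horizon and logarithmic in the size of the catalog. Third, for catalogs that are not steerable, a useful upper bound has to account for the variance of the effects. Constructing such a bound, along with a policy that attains it, is a natural next step.
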